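# The sharp rate exponent of a greedy shrinking projection method for split feasibility problems in finite dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract** We study a shrinking projection method for consistent multiple-sets split feasibility problems in uniformly convex and smooth Banach spaces. It adds one half-space per step, taken from the most distant set. If the domain has dimension $d$ and the projections are exact, then the smallest of the first $n$ residuals is $O(\exp(-cn^{1/d}))$, where $c>0$ depends only on $d$. No regularity of the sets or of their intersection is needed. For every $d$, the exponent $1/d$ is attained by a problem in Euclidean spaces. By contrast, the method of Tuyen, Ha and Thuy, which adds two half-spaces per step, can have residuals of order at least $n^{-2}\ln^{-4}n$ in the plane. On compact convex subsets of $\mathbb R^d$, the same argument gives the rate $\exp(-cn^{1/(d+1)})$ for the best value found by Kelley's cutting-plane method (Lipschitz convex objective, ties broken by least norm) and by the fully corrective Frank–Wolfe method (differentiable convex objective). For Kelley's method this exponent is sharp when $d\ge2$.

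**Keywords** Split feasibility problem · Shrinking projection method · Rate of convergence · Cutting-plane method · ε-enlargement

**Mathematics Subject Classification (2020)** 47J25 · 65K05 · 90C25 · 90C60

## 1 Introduction

Let $T:E\to F$ be a bounded linear operator between real Banach spaces, and let $L_1,\dots,L_N\subset E$ and $K_1,\dots,K_M\subset F$ be closed and convex. The multiple-sets split feasibility problem [5, 6] asks for a point

$$x^*\in S=\Big(\bigcap_{i=1}^N L_i\Big)\cap T^{-1}\Big(\bigcap_{j=1}^M K_j\Big).\tag{1}$$

It is the split common null point problem for the normal cones of these sets. We measure the quality of a point by its residual

$$\operatorname{res}(x)=\max\Big\{\max_i \operatorname{dist}(x,L_i),\ \max_j\operatorname{dist}(Tx,K_j)\Big\}.$$

The shrinking projection method of Takahashi, Takeuchi and Kubota [20] accumulates half-spaces containing $S$, called cuts, and projects the starting point onto their intersection. In 2019, Tuyen, Ha and Thuy gave a version that evaluates all projections in parallel and keeps only the worst one from each of the two families. For problem (1), with the set $D_n$ written in an equivalent form, their result reads as follows.

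**Theorem 1.1** [23, Theorem 4.3] *Let $E$ and $F$ be uniformly convex and uniformly smooth, with duality mappings $J_E$ and $J_F$. Assume that $T\ne0$, $S\neq\emptyset$ and $0<\inf r_n\le\sup r_n<\infty$. Take $C_0=E$ and $x_0\in E$. Given $x_n$, let $j_n$ maximize $\|T^*J_F(Tx_n-P_{K_j}Tx_n)\|$, and put*

$$\begin{cases}
y_n=P_{K_{j_n}}Tx_n,\qquad z_n=x_n-r_nJ_E^{-1}T^*J_F(Tx_n-y_n),\\
t_n=\text{a point among }P_{L_1}z_n,\dots,P_{L_N}z_n\text{ farthest from }z_n,\\
D_n=\{z:\langle Tz-y_n,J_F(Tx_n-y_n)\rangle\le0\},\\
C_{n+1}=\{z\in C_n\cap D_n:\langle z-t_n,J_E(z_n-t_n)\rangle\le0\},\\
x_{n+1}=P_{C_{n+1}}x_0.
\end{cases}\tag{2}$$

*Then $x_n\to P_Sx_0$.*

In two experiments in $\mathbb R^3$, they found (2) faster than the methods of Xu [24], but they proved no rate. In Hilbert spaces, the inequality $\sum\|x_{n+1}-x_n\|^2\le\operatorname{dist}(x_0,S)^2$ leads to bounds of order $n^{-1/2}$. Fast convergence of methods that accumulate supporting half-spaces has been proved under regularity assumptions [16]. Cyclic projections, which keep no cuts, have only polynomial rates even for semialgebraic sets [2, 15].

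The situation is similar for two classical relatives of the method. For the cutting-plane method of Kelley [11] and Cheney and Goldstein [7], the general iteration bounds known to us are polynomial in the inverse accuracy, and geometric rates need further assumptions [21]. The same holds for the fully corrective Frank–Wolfe method [10], whose linear rates have been proved on polytopes [13] or under nondegeneracy conditions [3]. Two questions arise.

**Question 1.** How fast does a shrinking projection method converge in dimension $d$ if only convexity and consistency are assumed?

**Question 2.** Does discarding all cuts but the worst merely save storage, or does it change the rate?

We answer both by carrying the selection rule of [23] one step further: a single worst cut is chosen among all $N+M$ sets. The best residual is then $O(\exp(-cn^{1/d}))$, so accuracy $\tau$ is reached in $O(\ln^d(1/\tau))$ steps (Theorem 3.3). The exponent cannot be improved (Theorem 5.4). The choice of a single cut matters, because (2) can be polynomially slow in the plane (Theorem 5.2).

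For $d=1$, the upper bound amounts to the geometric decrease along Newton's method for a convex equation, which we know from Radzik [17]. We know of no earlier polylogarithmic bound for these methods in higher dimensions without regularity assumptions. Our results concern these particular methods. Methods that query a center of the localization set need only $O(d\ln(1/\tau))$ steps [14]; see [19] for a version with resolvents. Our constant $c$ is very small, and we do not claim that its dependence on $d$ is optimal.

Section 2 collects the tools. Section 3 contains the algorithm and the upper bound. Section 4 treats Kelley's method and the fully corrective Frank–Wolfe method. Section 5 constructs the worst-case examples.

## 2 Preliminaries

Let $X$ be a uniformly convex and smooth Banach space. Its duality mapping $J$ is single-valued and satisfies $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$. Every $x$ has a unique nearest point $P_Qx$ in a nonempty closed convex set $Q$.

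For $\varepsilon\ge0$, we call $y$ an *$\varepsilon$-projection* of $x$ onto $Q$ if

$$y\in Q\quad\text{and}\quad\langle w-y,J(x-y)\rangle\le\varepsilon\quad\text{for all }w\in Q.\tag{3}$$

The point $P_Qx$ satisfies (3), and it is the only such point when $\varepsilon=0$. Condition (3) is the inexact resolvent inclusion $0\in J(y-x)+A^\varepsilon y$ of [23] for the normal cone $A$ of $Q$, where $A^\varepsilon$ is the enlargement of [4].

The space $\mathbb R^d$ carries the Euclidean norm. We write $y^{(j)}$ for the coordinates of $y$ and $\mathbf 1=(1,\dots,1)$. Inequalities between vectors are coordinatewise.

**Lemma 2.1** (see [22] and [23, Lemma 3.1]) *If $\{C_n\}$ is a decreasing sequence of closed convex subsets of $X$ with nonempty intersection $\Omega$, then $P_{C_n}x\to P_\Omega x$ for every $x\in X$.*

**Lemma 2.2** (Ville; see [18]) *Let $A$ be a real matrix. If no probability vector $\mu$ satisfies $A\mu\le0$, then there is $\lambda\ge0$ such that every entry of $A^{\mathsf T}\lambda$ is positive.*

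**Lemma 2.3** (Carathéodory; see [18]) *In a vector space of dimension $d$, a nonnegative combination of finitely many vectors is a nonnegative combination of at most $d$ of them.*

## 3 Main results

Let $E$ and $F$ be uniformly convex and smooth. Put $(T_i,Q_i)=(I,L_i)$ for $1\le i\le N$ and $(T_{N+j},Q_{N+j})=(T,K_j)$ for $1\le j\le M$. We allow $N=0$. We also allow a closed convex constraint $C_0\subset E$ that is kept in every subproblem. Thus we assume that

$$S=\{x\in C_0:\ T_ix\in Q_i,\ i=1,\dots,N+M\}\neq\emptyset.$$

Problem (1) is the case $C_0=E$.

**Algorithm 1** Take $x_0\in C_0$ and $\varepsilon_n\ge0$. For $n\ge0$:

1. For each $i$, compute an $\varepsilon_n$-projection $y_{i,n}$ of $T_ix_n$ onto $Q_i$.
2. Choose $i_n$ maximizing $\|T_ix_n-y_{i,n}\|$. Put $y_n=y_{i_n,n}$ and $w_n=T_{i_n}x_n-y_n$.
3. Put $C_{n+1}=\{z\in C_n:\langle T_{i_n}z-y_n,Jw_n\rangle\le\varepsilon_n\}$ and $x_{n+1}=P_{C_{n+1}}x_0$.

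The algorithm does not use $\|T\|$. When $M=1$, $C_0=L_i=E$ and $\varepsilon_n=0$, it generates the same iterates as (2). Throughout this section,

$$x^\dagger=P_Sx_0,\qquad R=\|x^\dagger-x_0\|,\qquad \Lambda=\max\{1,\|T\|\}.$$

Convergence follows by the argument of [23].

**Proposition 3.1** *Algorithm 1 is well defined, $S\subset C_n$ and $\|x_n-x_0\|\le R$ for all $n$. If $\varepsilon_n\to0$, then $x_n\to x^\dagger$.*

*Proof* By (3), every cut contains $S$, which gives the first assertions. By Lemma 2.1, $x_n\to p=P_\Omega x_0$, where $\Omega=\bigcap C_n\supset S$. Since $x_{n+1}\in C_{n+1}$,

$$\|w_n\|^2-\varepsilon_n\le\langle T_{i_n}(x_n-x_{n+1}),Jw_n\rangle\le\Lambda\|x_n-x_{n+1}\|\,\|w_n\|.$$

If $\varepsilon_n\to0$, it follows that $\operatorname{res}(x_n)\le\|w_n\|\to0$. Hence $p\in S$, and so $p=x^\dagger$. □

The rate comes from a counting statement that involves no norm. Consider points $x_0,\dots,x_n$ of a real vector space and affine functions $\ell_0,\dots,\ell_{n-1}$ on it, and put $\rho_k=\ell_k(x_k)$. Given $\kappa\ge1$ and $\tau,\Gamma>0$, we use the following conditions.

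- **(C1)** $\ell_k(x_s)\le0$ whenever $k<s\le n$.
- **(C2)** $\ell_k(x_s)\le\kappa\rho_s$ for all $k,s<n$.
- **(C3)** If $1\le s\le n$, $y\in\operatorname{conv}\{x_0,\dots,x_{s-1}\}$ and $0<t\le1$, then $\ell_k((1-t)x_s+ty)>0$ for some $k<s$.
- **(C4)** $\rho_k\ge\tau$ and $|\ell_k(x_s)|\le\Gamma$ for all $k,s<n$.

Condition (C1) says that old cuts are kept. Condition (C2) says that each cut is, up to the factor $\kappa$, the most violated one at its own point. Condition (C3) says that an iterate cannot move toward its predecessors without violating a cut.

**Proposition 3.2** *Suppose that (C1)–(C4) hold with $n\ge1$, and that the linear parts of the $\ell_k$ lie in a space of dimension $d\ge1$. Then*

$$n<\Big[(9d\kappa)^{d+1}\ln\frac{e\Gamma}{\tau}\Big]^d.\tag{4}$$

*Proof* Put $B=d\kappa$. For integers $-1\le a<b<n$, call $b$ a *successor* of $a$ if

$$|\ell_b(x_s)|\le B\rho_s\qquad\text{for all }s\text{ with }a<s\le b.$$

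We show that every index is reached from $-1$ by at most $d$ passages to a successor, and that every index has few successors.

**Step 1.** For each $b\in\{0,\dots,n-1\}$ there are $I\subset\{0,\dots,b\}$, with $b\in I$ and $|I|\le d$, and numbers $\lambda_k>0$ such that

$$\sum_{k\in I}\lambda_k\ell_k(x_s)>0\qquad(0\le s\le b).\tag{5}$$

Let $I_0=\{k\le b:\ell_k(x_{b+1})=0\}$ and take $y\in\operatorname{conv}\{x_0,\dots,x_b\}$. By (C1), the functions $\ell_k$ with $k\le b$ and $k\notin I_0$ are negative at $(1-t)x_{b+1}+ty$ for small $t>0$. Hence (C3) gives $k\in I_0$ with $t\ell_k(y)>0$.

Lemma 2.2 now provides a nonnegative combination of the $\ell_k$, $k\in I_0$, that is positive at $x_0,\dots,x_b$. These functions vanish at $x_{b+1}$, so they are determined by their linear parts. By Lemma 2.3, at most $d$ of them are needed, which gives (5). Taking $s=b$ in (5) and using (C1), we see that $b\in I$.

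**Step 2.** For each $b\in\{0,\dots,n-1\}$ there is a chain $-1=a_0<a_1<\dots<a_m=b$, with $m\le d$, in which each term is a successor of the preceding one.

Take $I$ and $\lambda_k$ from Step 1. Given $a_j<b$, let $I_j=\{k\in I:k>a_j\}$, and let $a_{j+1}$ be an element of $I_j$ with the largest weight $\lambda_k$. Since $b=\max I$, the process reaches $b$ in at most $d$ steps.

Let $a_j<s\le b$. By (C1), the terms of (5) with $k\le a_j$ are nonpositive, so they may be deleted. By (C2) and the choice of $a_{j+1}$,

$$0<\sum_{k\in I_j}\lambda_k\ell_k(x_s)\le\lambda_{a_{j+1}}\big(\ell_{a_{j+1}}(x_s)+(d-1)\kappa\rho_s\big).$$

Together with (C2), this gives $|\ell_{a_{j+1}}(x_s)|\le B\rho_s$. Thus $a_{j+1}$ is a successor of $a_j$.

**Step 3.** If $a$ has $D$ successors, then $D+1\le(9B)^{d+1}\ln(e\Gamma/\tau)$.

Define $u_k\in\mathbb R^n$ by $u_k(s)=\ell_k(x_s)/\rho_s$ for $0\le s<n$. These vectors span a space $W$ of dimension $r$, where $1\le r\le d+1$. Put

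$$U=\{u\in W:\|u\|_\infty\le B\},\qquad V_b=\{u\in(\Gamma/\tau)U:\ |u(s)|\le B\text{ for }a<s\le b\}.$$

The sets $V_b$ are symmetric convex bodies in $W$. They decrease with $b$ and satisfy $U\subset V_b\subset(\Gamma/\tau)U$. By (C4), $u_b\in V_b$ whenever $b$ is a successor of $a$.

Let $q=\lceil(3eB)^{d+1}\rceil\le(9B)^{d+1}$, and suppose that $b_1<\dots<b_q$ are successors of $a$. Consider the sets

$$Z_i=u_{b_i}+\frac1{2B}V_{b_q}\subset\Big(1+\frac1{2B}\Big)V_{b_1},\qquad i=1,\dots,q.$$

If $i<j$, then $u_{b_j}(b_j)=1$ and $u_{b_i}(b_j)\le0$. So the coordinate $b_j$ is at least $1/2$ on $Z_j$ and at most $1/2$ on $Z_i$. The sets $Z_i$ therefore have disjoint interiors in $W$, and

$$\operatorname{vol}V_{b_q}\le\frac{(2B+1)^r}{q}\operatorname{vol}V_{b_1}\le e^{-r}\operatorname{vol}V_{b_1}.$$

Apply this to the $\nu=\lfloor D/q\rfloor$ consecutive groups of $q$ successors. We obtain $\operatorname{vol}U\le e^{-r\nu}(\Gamma/\tau)^r\operatorname{vol}U$, that is, $\nu\le\ln(\Gamma/\tau)$. Since $D+1\le q(\nu+1)$, the claim follows.

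**Step 4.** Let $D$ be the largest number of successors of an index. Step 2 gives $n\le D+D^2+\dots+D^d<(D+1)^d$, and Step 3 gives (4). □

This yields the main theorem.

**Theorem 3.3** *Suppose that $\dim E=d$, or that $N=0$ and $\operatorname{rank}T=d$, where $1\le d<\infty$. Put $c_d=(18d)^{-(d+1)}$. Then, for every set $H$ of $n\ge1$ consecutive indices, Algorithm 1 satisfies*

$$\min_{k\in H}\operatorname{res}(x_k)\le\max\Big\{4e\Lambda R\exp(-c_dn^{1/d}),\ \max_{k\in H}\sqrt{2\varepsilon_k}\Big\}.\tag{6}$$

*Proof* Let $H=\{n_0,\dots,n_0+n-1\}$ and denote the left side of (6) by $\tau$. We may assume that $\tau^2>2\varepsilon_k$ for all $k\in H$. Then $\|w_k\|\ge\operatorname{res}(x_k)\ge\tau>0$. For $k\in H$, define

$$\ell_k(z)=\frac{\langle T_{i_k}z-y_k,Jw_k\rangle-\varepsilon_k}{\|w_k\|}.$$

The linear parts lie in $E^*$ in the first case and in the range of $T^*$ in the second. We check (C1)–(C4) for these functions and the points $x_{n_0},\dots,x_{n_0+n}$. Condition (C1) holds by construction.

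**Step 1.** Condition (C2) holds with $\kappa=2$.

By (3), $\ell_k(z)\le\|T_{i_k}z-w\|$ for every $w\in Q_{i_k}$. Hence $\ell_k\le\operatorname{res}$ on $E$. On the other hand, for $s\in H$,

$$\ell_s(x_s)=\|w_s\|-\frac{\varepsilon_s}{\|w_s\|}\ge\frac{\|w_s\|}2\ge\frac{\operatorname{res}(x_s)}2\ge\frac\tau2.\tag{7}$$

**Step 2.** Condition (C3) holds.

Let $n_0\le k<s\le n_0+n$. Then $x_s\in C_k$, and $x_s\ne x_k$ by (7) and (C1). Uniqueness of the nearest point gives $\|x_k-x_0\|<\|x_s-x_0\|$.

Now let $z=(1-t)x_s+ty$, where $y\in\operatorname{conv}\{x_{n_0},\dots,x_{s-1}\}$ and $0<t\le1$. Then $\|z-x_0\|<\|x_s-x_0\|$, so $z\notin C_s$. Since $z\in C_{n_0}$, we have $\ell_k(z)>0$ for some $k$ with $n_0\le k<s$.

**Step 3.** Condition (C4) holds with $\tau/2$ in place of $\tau$ and with $\Gamma=2\Lambda R$.

The lower bound is (7). Each $\ell_k$ is $\Lambda$-Lipschitz and vanishes at a point of the segment $[x_k,x^\dagger]$. This segment and all the iterates lie in the ball of radius $R$ about $x_0$, which gives the upper bound.

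Proposition 3.2 now gives $c_dn^{1/d}<\ln(4e\Lambda R/\tau)$, and (6) follows. □

*Remark 3.4* The theorem does not extend to resolvents of arbitrary maximal monotone operators with a fixed parameter. On $\mathbb R$, take $A=\tau\,\partial|\cdot-1|$ and $x_0=0$. The resolvent $(I+A)^{-1}$ maps $x\le1-\tau$ to $x+\tau$, and the corresponding cut is $[x+\tau,\infty)$. The displacement therefore stays equal to $\tau$ for $\lfloor1/\tau\rfloor$ steps.

Under an error bound, the rate passes to the iterates themselves.

**Corollary 3.5** *In Theorem 3.3, let $E$ be a Hilbert space and let $\varepsilon_n=0$. Suppose that, for some $C,\gamma>0$, we have $\operatorname{dist}(x,S)\le C\operatorname{res}(x)^\gamma$ whenever $x\in C_0$ and $\|x-x_0\|\le R$. Then*

$$\|x_n-x^\dagger\|^2\le2RC(4e\Lambda R)^\gamma\exp(-\gamma c_dn^{1/d})\qquad(n\ge1).$$

*Proof* Since $x^\dagger\in C_n$, for every $k<n$ we have

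$$\|x_n-x^\dagger\|^2\le R^2-\|x_n-x_0\|^2\le2R(R-\|x_k-x_0\|)\le2R\operatorname{dist}(x_k,S).$$

Now apply (6). □

By the Łojasiewicz inequality [1, Corollary 2.6.7], such an error bound holds for all semialgebraic data in Euclidean spaces.

## 4 Applications

In this section, $X\subset\mathbb R^d$ is a nonempty compact convex set of diameter $R$, and $c_d'=(9d+9)^{-(d+2)}$.

### 4.1 Kelley's cutting-plane method

Let $f:\mathbb R^d\to\mathbb R$ be convex, with subgradients of norm at most $G$ on $X$. Starting from $x_0\in X$, Kelley's method chooses $g_k\in\partial f(x_k)$ and

$$x_n\in\operatorname*{argmin}_{x\in X}\hat f_n(x),\qquad \hat f_n(x)=\max_{k<n}\{f(x_k)+\langle g_k,x-x_k\rangle\}.\tag{8}$$

**Theorem 4.1** *If $x_n$ is the minimizer of least norm in (8) for every $n\ge1$, then*

$$\min_{1\le k\le n}f(x_k)-\min_Xf\le\min_{1\le k\le n}\big(f(x_k)-\hat f_k(x_k)\big)\le2eGR\exp\big(-c_d'n^{1/(d+1)}\big).$$

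*Proof* The first inequality holds because $\hat f_k(x_k)\le\min_Xf$. For the second, put

$$z_k=(x_k,\hat f_k(x_k)),\qquad \ell_k(x,t)=f(x_k)+\langle g_k,x-x_k\rangle-t.$$

We may assume that $\rho_k=\ell_k(z_k)=f(x_k)-\hat f_k(x_k)>0$ for $1\le k\le n$. We apply Proposition 3.2 in $\mathbb R^{d+1}$ to $z_1,\dots,z_{n+1}$ and $\ell_1,\dots,\ell_n$.

Condition (C1) is clear. The value at $x_s$ of each linearization in (8) lies in $[f(x_s)-2GR,f(x_s)]$. This gives (C2) with $\kappa=1$, and (C4) with $\Gamma=2GR$ and $\tau=\min\rho_k$.

The point $z_s$ is the unique minimizer, in the lexicographic order, of $\Phi(x,t)=(t,\|x\|^2)$ on

$$C_s=\{z\in X\times\mathbb R:\ell_k(z)\le0,\ 0\le k<s\}.$$

Hence $\Phi(z_k)<\Phi(z_s)$ for $1\le k<s\le n+1$. Let $z$ be a convex combination of $z_1,\dots,z_s$ in which $z_s$ has weight less than $1$. Both components of $\Phi$ are convex, so $\Phi(z)<\Phi(z_s)$. Thus $z\in C_1\setminus C_s$, which is (C3). The result follows from (4). □

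*Remark 4.2* Some rule for ties is necessary, as a variant of Nemirovski's example [9, Chapter XV] shows. Let $X$ be the unit disc, $f(x)=\max\{0,\|x\|-1+\tau\}$ with $0<\tau<1$, and $x_0=0$. Any sequence of unit vectors with pairwise inner products at most $1-\tau$ is admissible in (8). So the error can remain equal to $\tau$ for about $\tau^{-1/2}$ steps after the first.

### 4.2 The fully corrective Frank–Wolfe method

Let $h$ be convex and differentiable on a neighborhood of $X$, with $\|\nabla h\|\le G$ on $X$. Take $p_0\in X$ and, for $n\ge1$, choose any

$$y_n\in\operatorname*{argmin}_{\operatorname{conv}\{p_0,\dots,p_{n-1}\}}h,\qquad p_n\in\operatorname*{argmin}_{p\in X}\langle\nabla h(y_n),p\rangle.$$

**Theorem 4.3** *For every $n\ge1$,*

$$h(y_n)-\min_Xh\le eGR\exp\big(-c_d'n^{1/(d+1)}\big).$$

*Proof* Put $z_s=(\nabla h(y_s),\langle\nabla h(y_s),y_s\rangle)$ and $\ell_k(u,t)=t-\langle u,p_k\rangle$. Then

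$$\ell_k(z_s)=\langle\nabla h(y_s),y_s-p_k\rangle.$$

Let $\tau=h(y_n)-\min_Xh$, which we may assume positive. By convexity, $\ell_k(z_k)\ge h(y_k)-\min_Xh\ge\tau$ for $1\le k\le n$. In particular, $h(y_1)>\dots>h(y_{n+1})$.

Consider $z_1,\dots,z_{n+1}$ and $\ell_1,\dots,\ell_n$. Optimality of $y_s$ gives (C1), and also $\ell_0(z_s)\le0$. Optimality of $p_s$ gives (C2) with $\kappa=1$. Condition (C4) holds with $\Gamma=GR$.

Finally, $\ell(u,t)=t-\langle u,y_s\rangle$ is a convex combination of $\ell_0,\dots,\ell_{s-1}$. It vanishes at $z_s$, while $\ell(z_k)\ge h(y_k)-h(y_s)>0$ for $1\le k<s$. So $\ell$ is positive at the points considered in (C3). Since $\ell_0\le0$ there, (C3) holds. Now apply (4) in $\mathbb R^{d+1}$. □

## 5 Worst-case examples

In the split feasibility problems below, $T:\mathbb R^d\to\mathbb R^{d+1}$ is the isometry $Tx=(x,0)$, and $C_0=\mathbb R^d$, $x_0=0$, $M=1$. All projections are exact. The first lemma turns prescribed cuts into projections onto one set.

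**Lemma 5.1** *Let $\ell_k$ be affine functions on $\mathbb R^d$ with gradients $g_k$, where $\|g_k\|\le1/2$, and put*

$$K=\{(x,t):\ell_k(x)\le t\text{ for all }k\}.\tag{9}$$

*Suppose that $\ell_n(x)>0$ and $\ell_k(x)\le\ell_n(x)/2$ for all $k\ne n$. Put $\beta=\ell_n(x)/(1+\|g_n\|^2)$. Then $P_KTx=(x-\beta g_n,\beta)$. Moreover, $\operatorname{dist}(Tx,K)\ge\frac45\ell_n(x)$, and*

$$\langle Tz-P_KTx,\,Tx-P_KTx\rangle=\beta\ell_n(z)\qquad(z\in\mathbb R^d).$$

*Proof* The stated point is the projection of $Tx$ onto the $n$th half-space in (9). Since $\beta\ge\frac45\ell_n(x)$, for $k\ne n$ we have $\ell_k(x-\beta g_n)\le\frac58\beta+\frac14\beta<\beta$. So the point belongs to $K$. The remaining assertions follow by substitution. □

### 5.1 Two cuts per step

**Theorem 5.2** *Let $\{r_n\}$ be as in Theorem 1.1, and let $a_n>0$ satisfy $\sum_{n\ge1}a_n\le1$. There is a consistent problem (1) with $d=2$ and $N=M=1$ for which the iterates of (2) satisfy $\operatorname{res}(x_n)\ge a_n^2/9$ for all $n\ge1$.*

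*Proof* Put $s_0=0$ and $s_n=a_1+\dots+a_n$. Choose $0<\omega_0\le1/2$ with $\omega_0^2\sup r_n\le1/2$, and put

$$\omega_{n+1}=\tfrac12\omega_na_{n+1},\qquad\ell_n(x)=\omega_n(s_{n+1}-x^{(1)}).$$

Let $K_1$ be given by (9), and let $L_1=\{x:x^{(2)}\ge(x^{(1)})^2\}$. Then $(1,1)\in S$.

We show by induction that $x_n=(s_n,h_n)$ with $0\le h_n\le s_n^2$. At such a point Lemma 5.1 applies. It gives $D_n=\{z:z^{(1)}\ge s_{n+1}\}$ and $z_n=(\zeta_n,h_n)$, where

$$0<\zeta_n-s_n\le r_n\omega_n^2a_{n+1}\le a_{n+1}/2.$$

Thus $z_n\notin L_1$. Its projection $t_n=(\xi_n,\xi_n^2)$ satisfies $z_n-t_n=\mu(2\xi_n,-1)$ for some $\mu>0$, so $0<\xi_n<\zeta_n$. Consequently,

$$C_{n+1}=\{z:\ z^{(1)}\ge s_{n+1},\ \ z^{(2)}\ge2\xi_kz^{(1)}-\xi_k^2\ \text{ for }k\le n\}.$$

This set has the coordinatewise least element $(s_{n+1},h_{n+1})$, where $h_{n+1}=\max_{k\le n}(2\xi_ks_{n+1}-\xi_k^2)>0$. That element is $x_{n+1}$, and

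$$s_{n+1}^2-h_{n+1}=\min_{k\le n}(s_{n+1}-\xi_k)^2\ge a_{n+1}^2/4.$$

This completes the induction. The set $L_1$ lies above its tangent at $s_{n+1}$, whose slope is at most $2$. Hence $\operatorname{dist}(x_{n+1},L_1)\ge a_{n+1}^2/(4\sqrt5)\ge a_{n+1}^2/9$. □

For $a_n$ proportional to $1/(n\ln^2(n+1))$, the residuals of (2) are of order at least $n^{-2}\ln^{-4}n$. On the same problem, the best residual of Algorithm 1 is $O(\exp(-c_2\sqrt n))$.

### 5.2 Sharpness of Theorem 3.3

We force the method to count in base $m$ with $d$ digits. Making an algorithm count is a familiar device since Klee and Minty [12], and polyhedra with least elements were studied in [8].

**Lemma 5.3** *Let $d,m\ge1$ be integers, $p=m^d+d-1$ and $\delta=\frac16\,4^{-(m+2)d}m^{-d(d+1)}$. There are points $y_0=0,y_1,\dots,y_p\in[0,1]^d$, affine functions $f_0,\dots,f_{p-1}$ with $\|\nabla f_k\|\le1$, and a vector $w\ge\mathbf 1$ with $\|w\|_1\le1/\delta$, such that the following hold.*

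(i) *$f_k(y_n)\le0$ for $k<n\le p$. For $n<p$, we have $f_n(y_n)\ge\delta$ and $f_k(y_n)\le f_n(y_n)/2$ for all $k>n$.*

(ii) *If $0\le n\le p$, $y\ge0$, $\nu\ge0$ and $f_k(y)\le\nu$ for all $k<n$, then $y\ge y_n-\nu\delta^{-2}\mathbf 1$.*

(iii) *The last $d$ functions are positive multiples of $y_p^{(j)}-y^{(j)}$, $j=d,\dots,1$. The cube $y_p+[0,\delta]^d$ lies in $[0,1]^d$, and every $f_k$ is nonpositive on it.*

(iv) *If $t\ge4\sqrt d$ and $\|y-tw\|\le t/4$, then $y\ge0$ and $f_k(y)<0$ for all $k$.*

*Proof* Put $\sigma=2m^d$ and $U=3(2\sigma)^d$, so that $\delta=4^{-(m+1)d}/(\sigma U)$. We construct points $\tilde y_n$ and functions $\tilde f_k$, and rescale them in Step 4. By convention, $y^{(0)}=0$.

**Step 1.** The coordinates.

Put $u_0(0)=0$. For $1\le j\le d$, $0\le a<m^{j-1}$ and $0\le i<m$, define

$$h_{j,a}(s)=s+(m-1)\sum_{b=1}^a\big(2s-2u_{j-1}(b)+1\big),\qquad u_j(ma+i)=h_{j,a}(u_{j-1}(a))+i.$$

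The slope of $h_{j,a}$ lies in $[1,\sigma]$. Suppose that $u_{j-1}$ is a strictly increasing sequence of integers starting at $0$. At $s=u_{j-1}(a')$, the summands with $b\le a'$ are at least $1$, the one with $b=a'$ equals $1$, and those with $b>a'$ are at most $-1$. Therefore

$$h_{j,a}(u_{j-1}(a'))+m-1\le h_{j,a'}(u_{j-1}(a'))\quad(a\ne a'),\quad\text{with equality if }a=a'-1.\tag{10}$$

The equality case and the positivity of the slopes give $u_j(ma')>u_j(ma'-1)$. So $u_j$ is again a strictly increasing sequence of integers starting at $0$. Also $\max u_j\le\sigma(\max u_{j-1}+1)$, so $\max u_j\le(2\sigma)^j$.

**Step 2.** The counter.

For $0\le n<m^d$, put $n_j=\lfloor n/m^{d-j}\rfloor$. The digits of $n$ are $i_j=n_j-mn_{j-1}$. Define

$$\tilde y_n=(u_1(n_1),\dots,u_d(n_d)).$$

Each $k\in\{0,\dots,m^d-2\}$ has a unique representation $k+1=(ma+i)m^{d-j}$ with $1\le j\le d$, $0\le a<m^{j-1}$ and $1\le i<m$. We call $(j,a,i)$ the *label* of $k$ and put

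$$\tilde f_k(y)=4^{-m(d-j)-i}\big(h_{j,a}(y^{(j-1)})+i-y^{(j)}\big).$$

If $a\ne n_{j-1}$, then $\tilde f_k(\tilde y_n)\le0$ by (10). If $a=n_{j-1}$, then

$$\tilde f_k(\tilde y_n)=4^{-m(d-j)-i}(i-i_j).\tag{11}$$

A positive value thus requires $a=n_{j-1}$ and $i>i_j$, and these imply $k\ge n$.

Let $n<m^d-1$, and let $j^*$ be the last position with $i_{j^*}<m-1$. The label of $n$ is $(j^*,n_{j^*-1},i_{j^*}+1)$, so $\tilde f_n(\tilde y_n)\ge4^{1-md}$. Any other positive value in (11) has $j\le j^*$ and $i=i_j+q$ with $q\ge1$. If $j=j^*$, then $q\ge2$, and its ratio to $\tilde f_n(\tilde y_n)$ is $q4^{1-q}\le1/2$. If $j<j^*$, the ratio is at most $q4^{-1-q}\le1/2$.

Call a function *of type $j$* if it has the form $\omega(\alpha y^{(j-1)}+\beta-y^{(j)})$ with $\omega>0$ and $0\le\alpha\le\sigma$. We claim that, for all $n$ and $j$,

$$\tilde y_n^{(j)}=0,\quad\text{or some }\tilde f_k\text{ of type }j\text{ with }k<n\text{ vanishes at }\tilde y_n.\tag{12}$$

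If $n_j=0$, the first alternative holds. If $i_j\ge1$, use the label $(j,n_{j-1},i_j)$. If $i_j=0<n_{j-1}$, use the label $(j,n_{j-1}-1,m-1)$ and the equality in (10).

**Step 3.** The last $d$ functions.

Let $\bar y=\tilde y_{m^d-1}$ and $z^{(j)}=\bar y^{(j)}+(2\sigma)^j$. For $q=0,\dots,d-1$ and $j=d-q$, put

$$\tilde f_{m^d-1+q}(y)=4^{-md-q}\big(1-y^{(j)}/z^{(j)}\big),$$

and obtain $\tilde y_{m^d+q}$ from its predecessor by raising coordinate $j$ to $z^{(j)}$. Thus $\tilde y_p=z$.

This function is at most $4^{-md-q}$ on the nonnegative orthant. It is at least half that number at its own point, and it vanishes at the later points.

The functions of Step 2 are nonpositive at $\bar y+\Delta$ whenever $\Delta\ge0$ and $\Delta^{(j)}\ge\sigma\Delta^{(j-1)}$ for all $j$. This covers the new points and the cube $z+[0,1]^d\subset[0,U]^d$. Hence the sign and ratio assertions in (i) hold for the whole list. Property (12) persists, because coordinates are raised from last to first.

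**Step 4.** Rescaling.

Put $y_n=\tilde y_n/U$ and $f_k(y)=\tilde f_k(Uy)/(2\sigma U)$. Types are preserved, $\|\nabla f_k\|\le1$, and all the coefficients $\omega$ and values $f_n(y_n)$ are at least $\delta$. This proves (i) and (iii).

In (ii), property (12) shows that $y_n^{(j)}-y^{(j)}$ is either nonpositive or at most $\nu/\delta+\alpha(y_n^{(j-1)}-y^{(j-1)})$ for some $\alpha\in[0,\sigma]$. By induction on $j$, it is at most $(2\sigma)^j\nu/\delta\le\nu\delta^{-2}$.

For (iv), take $w^{(j)}=(2\sigma)^{j-1}$. The vector $\Delta=y-y_p$ satisfies $\|\Delta-tw\|\le t/2$. Since $\sigma\ge2$, all its coordinates are positive and $\Delta^{(j)}>\sigma\Delta^{(j-1)}$. Hence $y\ge0$ and $f_k(y)<f_k(y_p)\le0$. □

**Theorem 5.4** *For every $d\ge1$ there are a closed convex set $K\subset\mathbb R^{d+1}$ with $T^{-1}K\ne\emptyset$ and a constant $C$ such that Algorithm 1, applied with $N=0$ and $K_1=K$, satisfies*

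$$\operatorname{res}(x_n)\ge\exp(-Cn^{1/d})\qquad\text{for all }n\ge1.$$

*The same holds for (2) with $N=1$ and $L_1=\mathbb R^d$.*

*Proof* For $b=0,1,\dots$, apply Lemma 5.3 with $m=2^b$, and denote the resulting objects by $p_b,\delta_b,y_{b,k},f_{b,k}$. Put $v_0=0$, $\lambda_0=1$, $\theta_0=1/2$ and

$$v_{b+1}=v_b+\lambda_by_{b,p_b},\qquad\lambda_{b+1}=\lambda_b\delta_b,\qquad\theta_{b+1}=\frac{\theta_b\lambda_{b+1}}{2\sqrt d}.$$

Block $b$ consists of the points and functions

$$v_b+\lambda_by_{b,k},\qquad x\mapsto\theta_b\lambda_bf_{b,k}\big((x-v_b)/\lambda_b\big),\qquad0\le k<p_b.$$

List the blocks in order as $\xi_0,\xi_1,\dots$ and $\ell_0,\ell_1,\dots$, and define $K$ by (9).

**Step 1.** The problem is consistent, and Lemma 5.1 applies at $\xi_n$ with index $n$.

By (iii), the cubes $\Pi_b=v_b+\lambda_b[0,1]^d$ are nested, and the functions of block $b$ are nonpositive on $\Pi_{b+1}$. The common point of the cubes therefore lies in $T^{-1}K$. The functions of block $b$ are $\theta_b$-Lipschitz, so they are at most $\sqrt d\,\theta_b$ on $[0,1]^d$.

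If $n$ belongs to block $b$, then

$$\ell_n(\xi_n)\ge\theta_b\lambda_b\delta_b=2\sqrt d\,\theta_{b+1}.\tag{13}$$

Together with (i), this shows that $\ell_k(\xi_n)\le0$ for $k<n$ and $\ell_k(\xi_n)\le\ell_n(\xi_n)/2$ for $k>n$.

**Step 2.** We have $x_n=\xi_n$ for all $n$.

If this holds before step $n$, Lemma 5.1 gives $C_n=\{z:\ell_k(z)\le0,\ k<n\}$, and this set contains $\xi_n$. Let $z\in C_n$.

If $n$ belongs to block $b\ge1$, the last $d$ functions of block $b-1$ force $z\ge v_b$. Then (ii) gives $z\ge\xi_n\ge0$. In block $0$, all cuts are lower bounds on single coordinates. So the vector $|z|$ of absolute values is also in $C_n$, and (ii) gives $|z|\ge\xi_n$. In both cases $\|z\|\ge\|\xi_n\|$, so $x_n=\xi_n$.

**Step 3.** For fixed $d$ we have $\ln(1/\delta_b)=O(2^b)$. The recursions then give $\ln(1/\lambda_{b+1})=O(2^b)$ and $\ln(1/\theta_{b+1})=O(2^b)$. An index $n\ge1$ in block $b$ satisfies $n\ge2^{(b-1)d}$. The assertion follows from (13) and Lemma 5.1. □

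*Remark 5.5* If only the blocks $m=1$ and $m=2$ are used, then $K$ is a polyhedron, and the residual exceeds $2^{-Cd^2}$ for $2^d$ steps, with an absolute constant $C$. So no iteration bound for Algorithm 1 is polynomial in $d$ and $\ln(1/\tau)$ jointly.

### 5.3 Sharpness of Theorem 4.1

To gain one more logarithm, we place copies of the counter at corners along a parabola.

**Theorem 5.6** *For every $d\ge2$ there are a compact convex set $X\subset\mathbb R^d$, a $1$-Lipschitz convex function $f$, a point $x_0\in X$ and a constant $C$ such that all subgradients and minimizers in (8) are unique and*

$$f(x_n)-\min_Xf\ge\exp\big(-Cn^{1/(d+1)}\big)\qquad\text{for all }n\ge1.$$

*Proof* For $i\ge1$, apply Lemma 5.3 with $m=i$, and denote the resulting objects by $p_i,\delta_i,w_i,y_{i,n},f_{i,n}$. Put

$$s_i=4^{-i},\qquad v_i=(s_i,s_i^2,0,\dots,0),\qquad q_i(x)=x^{(2)}-2s_ix^{(1)}+s_i^2,\qquad\lambda_i=400d\,s_i^{-2}.$$

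Let $H$ be a linear map that vanishes on the second coordinate axis and maps its orthogonal complement isometrically onto $\mathbf 1^\perp$. Define

$$A_i(x)=\lambda_i\big(8s_i^{-2}q_i(x)\,w_i+H(x-v_i)\big).$$

This is an affine bijection of $\mathbb R^d$ with $A_i(v_i)=0$, and

$$q_i(x)=\beta_i\langle\mathbf 1,A_i(x)\rangle\quad\text{for some }\beta_i\in(0,1/\lambda_i].\tag{14}$$

Put $x_{i,n}=A_i^{-1}(y_{i,n})$ and $X=\{x:\|x\|\le1,\ A_i(x)\ge0\text{ for all }i\}$.

**Step 1.** Different copies do not interfere.

Let $x=x_{i,n}$. The first summand of $A_i(x)$ has $\ell_1$-norm $\langle\mathbf 1,y_{i,n}\rangle\le d$. Hence $\|H(x-v_i)\|\le2d/\lambda_i$. By (14), $0\le q_i(x)\le d/\lambda_i$, and so

$$|x^{(2)}-s_i^2|=|q_i(x)+2s_i(x^{(1)}-s_i)|\le2d/\lambda_i.$$

Thus $\|x-v_i\|\le s_i^2/100$. Since $q_k(v_i)=(s_i-s_k)^2$ and $\|\nabla q_k\|\le2$,

$$|q_k(x)-(s_i-s_k)^2|\le s_i^2/50\qquad\text{for all }k.\tag{15}$$

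For $k\ne i$ this gives $q_k(x)\ge s_k^2/2$, while $\|x-v_k\|\le1$. So Lemma 5.3(iv) applies to $A_k(x)$ with $t=8\lambda_ks_k^{-2}q_k(x)\ge4\lambda_k$, and

$$A_k(x)\ge0,\qquad f_{k,l}(A_k(x))<0\quad\text{for all }l.\tag{16}$$

Since $q_k(0)=s_k^2$, (16) also holds at $x=0$ for every $k$. In particular, $X$ contains $0$ and all the points $x_{i,n}$.

**Step 2.** The objective.

Define

$$\varphi_i=\eta^i(q_i-s_i^2),\qquad\psi_{i,n}=\varphi_i+2d\,\eta^i\delta_i^{-2}\,f_{i,n}\circ A_i\quad(0\le n<p_i).$$

The numbers $\delta_i^{-1}$ and the Lipschitz constants of the $A_i$ grow at most exponentially in $i$. So we can fix $\eta\in(0,1/4)$ such that all these functions are $1$-Lipschitz. Let $f$ be their supremum. By (16), $f(0)=0$. Since $\varphi_i\to0$ pointwise, $f\ge0$. Hence $\min_Xf=0$.

At $x_{i,n}$, estimate (15) and $q_i\ge0$ give

$$\varphi_k<-\eta^is_i^2\le\varphi_i<0\quad(k<i),\qquad0.48\,\eta^ks_i^2\le\varphi_k\le1.02\,\eta^ks_i^2\quad(k>i).\tag{17}$$

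At the same point, $\psi_{k,l}<\varphi_k$ for $k\ne i$ by (16). If $n<p_i$, then $\psi_{i,n}(x_{i,n})\ge3\eta^i$.

Combining these facts with Lemma 5.3(i), we see that one function strictly exceeds the supremum of all the others at $x_{i,n}$. It is $\psi_{i,n}$ if $n<p_i$, and $\varphi_{i+1}$ if $n=p_i$. It coincides with $f$ near $x_{i,n}$, so it is the unique linearization of $f$ there.

**Step 3.** Starting from $x_0=x_{1,p_1}$, the method visits $x_{2,0},\dots,x_{2,p_2},x_{3,0},\dots$ in this order.

Suppose that all the points preceding $x_{i,n}$ have been visited. By Step 2, the current model $\hat f$ is the maximum of $\varphi_i,\psi_{i,0},\dots,\psi_{i,n-1}$ and of functions with first index less than $i$. By (16), (17) and Lemma 5.3(i), $\hat f(x_{i,n})=\varphi_i(x_{i,n})$.

For $x\in X$, put $y=A_i(x)\ge0$ and $\nu=\max\{0,f_{i,0}(y),\dots,f_{i,n-1}(y)\}$. By (14),

$$\hat f(x)-\hat f(x_{i,n})\ge\eta^i\big(\beta_i\langle\mathbf 1,y-y_{i,n}\rangle+2d\,\delta_i^{-2}\nu\big).$$

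By Lemma 5.3(ii), the right side is positive unless $y=y_{i,n}$. So $x_{i,n}$ is the unique minimizer of $\hat f$ on $X$.

**Step 4.** For $i\ge2$, the iteration number of $x_{i,n}$ is at least $\sum_{k<i}k^d\ge(i-1)^{d+1}/(d+1)$. By (17), $f(x_{i,n})\ge0.48\,\eta^{i+1}16^{-i}$. These two estimates prove the theorem. □
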